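\documentclass[pre,amsmath,amssymb,onecolumn]{revtex4-1}
\usepackage{amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\ov}{\overline}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Jointly-Sparse PCA at Rank $\sqrt N$: \\ Phase Transitions, Message Passing and the End of the Hard Phase}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In jointly-sparse PCA one observes $XX^\top/\sqrt N$ in Gaussian noise of variance $\Delta$, where a fraction $\rho$ of the rows of $X\in\mathbb R^{N\times r}$ are Gaussian and the others vanish. Sending first $N$ and then $r$ to infinity, Lesieur, Krzakala and Zdeborov\'a found a hard phase filling the interval $\rho^2<\Delta<\rho$. We ask how large the rank can be before this picture fails, and what replaces it. The change occurs at $r^2/N\to\kappa\in(0,\infty)$. There the support of $X$ behaves as the signal of a planted mixed $p$-spin model with a logarithmic mixture, although all the observations are pairwise. We prove the corresponding replica formula, give a cubic-time algorithm that follows the corresponding state evolution, and prove a matching lower bound for polynomials of degree $o(N^{1/3})$. This yields an explicit algorithmic threshold $\Delta_{\rm Alg}(\kappa)$. It leaves the spectral threshold $\rho^2$ at $\kappa=0$ and reaches the information-theoretic threshold $\rho$ at a finite value $\kappa_*(\rho)<2$. In particular, at rank $\sqrt{2N}$ the estimation of $XX^\top$ has no hard phase, whatever the density $\rho$.
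\end{abstract}

\maketitle

\section{Introduction}

\subsection{Problem Setting}

We study the jointly-sparse PCA model of \cite{LKZ}. Fix $\rho\in(0,1)$ and $\Delta>0$. The rows of $X\in\mathbb R^{N\times r}$ are $x_i=s_ig_i$, with $s_i\sim{\rm Bernoulli}(\rho)$ and $g_i\sim\mathcal N(0,I_r)$. We observe
\begin{equation}
Y_{ij}=\frac{x_i^\top x_j}{\sqrt N}+\sqrt\Delta\,Z_{ij},\qquad 1\le i<j\le N,
\end{equation}
where $Z_{ij}\sim\mathcal N(0,1)$ and all these variables are independent. We view $Y$ and $Z$ as symmetric matrices with zero diagonal. There are two objects to estimate.
\begin{itemize}
\item {\bf The support}, with error ${\rm MSE}_s=\frac1N\E\|s-\hat s\|^2$. Ignoring the data gives $\rho-\rho^2$.
\item {\bf The matrix}, with error ${\rm MSE}_X=\frac1{N^2r}\sum_{i\ne j}\E(x_i^\top x_j-\hat M_{ij})^2$. Ignoring the data gives $\rho^2+o(1)$.
\end{itemize}
We write ${\rm MMSE}_s$ and ${\rm MMSE}_X$ for the Bayes-optimal values.

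Section V.C.1 of \cite{LKZ} takes $N\to\infty$ and then $r\to\infty$. It finds an information-theoretic threshold $\Delta_{\rm IT}=\rho$, while message passing stops at the spectral threshold $\Delta_c=\rho^2$. Large rank thus appears to produce a wide hard phase. We ask up to which rank this phase survives, and how it ends. The relevant limit turns out to be
\begin{equation}
N\to\infty,\qquad r^2/N\to\kappa .
\end{equation}

\subsection{Preliminaries on the effective model}

Consider the scalar channel $B=\gamma s+\sqrt\gamma z$, with $s\sim{\rm Bernoulli}(\rho)$ and $z\sim\mathcal N(0,1)$. Its posterior mean, overlap and free energy are
\begin{equation}
\eta_\gamma(B)=\frac{\rho}{\rho+(1-\rho)e^{\gamma/2-B}},\qquad f(\gamma)=\E\,\eta_\gamma^2=\E\,s\eta_\gamma,\qquad \psi(\gamma)=\E\log\big(1-\rho+\rho e^{B-\gamma/2}\big).
\end{equation}
The function $f=2\psi'$ is the state evolution function of the spiked Bernoulli model of \cite{LKZ}. It increases strictly from $f(0)=\rho^2$ to $f(\infty)=\rho$. Define
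\begin{equation}\label{xi}
\xi(q)=\frac\kappa2\sum_{\ell\ge2}\frac1\ell\Big(\frac q\Delta\Big)^\ell=-\frac\kappa2\Big[\log\Big(1-\frac q\Delta\Big)+\frac q\Delta\Big],\qquad \xi'(q)=\frac{\kappa q}{2\Delta(\Delta-q)},
\end{equation}
with $\xi'(q)=\infty$ for $q\ge\Delta$. Let $\xi_L$ be the series restricted to $\ell\le L$.

The heuristic behind (\ref{xi}) is as follows. The product of the entries of $Y/\sqrt\Delta$ along a cycle of length $\ell$ has conditional mean $r(\Delta N)^{-\ell/2}\prod s_i$. If these products were independent, they would form a spiked tensor of order $\ell$ with signal $s$. The signal-to-noise ratio of each tensor is of order $r^2$, so it competes with the entropy of $s$ when $r^2\asymp N$. Summing over $\ell$ gives the mixture $\xi$.

The state evolution and replica potential of this effective model are
\begin{equation}\label{SE}
q_{t+1}=f(\xi'(q_t)),\quad q_0=\rho^2,\qquad\qquad \Phi(q)=\psi(\xi'(q))-\tfrac12\big[q\xi'(q)-\xi(q)\big].
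\end{equation}
The iterates increase to the smallest fixed point $q_{\rm Alg}\le\rho$. We also set
\begin{equation}\label{kalg}
q^+=\inf\{q\in[\rho^2,\rho]: f(\xi'(q))<q\},\qquad
\kappa_{\rm Alg}(\Delta)=\sup_{\gamma>0}\ 2\Delta\gamma\,\frac{\Delta-f(\gamma)}{f(\gamma)},
\end{equation}
with $\inf\emptyset=\rho$. Substituting $q=f(\gamma)$ shows that the set in (\ref{kalg}) is nonempty when $\kappa<\kappa_{\rm Alg}(\Delta)$, and that $q_{\rm Alg}=\rho$ when $\kappa>\kappa_{\rm Alg}(\Delta)$. Moreover $q_{\rm Alg}(\kappa)\le q^+(\kappa)\le q_{\rm Alg}(\kappa')$ for $\kappa<\kappa'$. Hence $q^+=q_{\rm Alg}$ for all but countably many $\kappa$.

\subsection{Main results and related work}

\begin{theorem}[Algorithm]\label{thm:alg}
Let $\kappa>0$ and $\eps>0$. An algorithm with $O(N^3)$ operations achieves $\limsup{\rm MSE}_s\le\rho-q_{\rm Alg}+\eps$. If $\Delta<\rho$ and $\kappa>\kappa_{\rm Alg}(\Delta)$, such an algorithm followed by one eigendecomposition achieves
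\[\limsup{\rm MSE}_X\le\rho^2-(\rho-\Delta)^2+\eps .\]
The constant in $O(N^3)$ depends on $\eps,\rho,\Delta,\kappa$.
\end{theorem}

\begin{theorem}[Matching lower bound]\label{thm:ld}
Let $0\le\kappa<\kappa_{\rm Alg}(\Delta)$ and $d=o(N^{1/3})$. Every estimator whose entries are polynomials of degree at most $d$ in $Y$ satisfies
\[{\rm MSE}_s\ge\rho-q^+-o(1),\qquad {\rm MSE}_X\ge\rho^2-O(r/N).\]
\end{theorem}

\begin{theorem}[Bayes-optimal inference]\label{thm:it}
Let $\kappa>0$. If $\Delta>\rho$, then
\[\lim\frac1NI(s;Y)=\frac12\xi(\rho)-\max_{0\le q\le\rho}\Phi(q),\]
and ${\rm MMSE}_s\to\rho-q_*$ whenever the maximizer $q_*$ is unique. If $\Delta\le\rho$, then ${\rm MMSE}_s\to0$. For every $\Delta$, ${\rm MMSE}_X\to\rho^2-(\rho-\Delta)_+^2$.
\end{theorem}

The theorems are proved in sections \ref{sec:alg}, \ref{sec:ld} and \ref{sec:it}, and section \ref{sec:phase} derives the phase diagram. Throughout, ``hard'' refers to Theorem \ref{thm:ld}. Failure of low-degree polynomials is a standard form of evidence for computational hardness \cite{SchrammWein}; it is not a proof for all polynomial-time algorithms. The relation to earlier work is the following.

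\begin{itemize}
\item {\bf Growing rank.} The fixed-rank replica formula of \cite{LKZ} was proved in \cite{LM}. For rotationally invariant signals of sublinear rank \cite{HussonKo,PBM}, and for independent entries with slowly growing rank \cite{BKR}, the mutual information reduces to a rank-one formula. For independent centered entries, the low-degree threshold at growing rank is the spectral one \cite{SohnWein}. Here the entries of a row share the variable $s_i$, which is what moves the threshold. The value of ${\rm MMSE}_X$ for a known support agrees with \cite{HussonKo,PBM}; we include a short proof for our setting and claim no novelty for it.

\item {\bf The scale $\sqrt N$.} In the block model, the Kesten--Stigum bound is the low-degree threshold for $\ll\sqrt N$ communities and can be beaten for $\gg\sqrt N$ \cite{CMSW}. That paper leaves the critical window open. A similar change occurs in clustering \cite{EGV}. Detection of a hidden subgraph with high-dimensional geometry is studied in \cite{BLY,SOH}. We are not aware of an earlier exact solution of such a critical window.

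\item {\bf Low-degree optimality.} We use the dual certificates of Sohn and Wein \cite{SohnWein}. In rank-one models, message passing is optimal among polynomials of constant degree \cite{MW} and of growing degree \cite{Li,FJSW}. The relevant graphs there are trees. Our certificate is built from trees of cycles, and it matches a different state evolution.

\item {\bf Effective spin glass.} The rank-one spherical free energy is governed at high temperature by a linear spectral statistic \cite{BaikLee}, and such statistics of overlapping submatrices have Gaussian limits \cite{Borodin}. We need Gaussian behavior for all $2^N$ submatrices at once, under the planted law. We obtain it with the comparison method of \cite{NPV}. The resulting spiked tensor model \cite{LMLKZ} is treated by the interpolations of \cite{KXZ,EK}.
\end{itemize}

\section{Message passing on the support}\label{sec:alg}

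Put $\theta=\Delta^{-1/2}$ and $\mu=\theta/\sqrt N$. Write $y=\theta Y=M+Z$, where $M_{ij}=\mu x_i^\top x_j$ for $i\ne j$ and $M_{ii}=0$, and let $W=y/\sqrt N$. For $m\in\mathbb R^N$, $D_m$ is the diagonal matrix with entries $m_i$, and $\ov m=\frac1N\sum_im_i$. Products of vectors are entrywise.

\subsection{Weighted walk matrices}

For $m\in[0,1]^N$ define
\begin{equation}\label{A}
A_{-1}=0,\qquad A_0=D_m,\qquad A_{k+1}=D_mWA_k-\ov m\,D_mA_{k-1}.
\end{equation}
Equivalently, $A_k(m)$ is obtained from the word $D_m(WD_m)^k$ by summing over all sets of disjoint pairs of consecutive letters $W$, each chosen $WD_mW$ being replaced by $-\ov m$. So $A_k(m)$ is symmetric, vanishes outside the support of $m$, and depends only on the entries of $Y$ inside that support. For $\sigma\in\{0,1\}^N$ and $W_\sigma=D_\sigma WD_\sigma$,
\begin{equation}\label{cheb}
A_k(\sigma)=D_\sigma U_k(W_\sigma),\qquad U_{-1}=0,\quad U_0=1,\quad U_{k+1}(x)=xU_k(x)-\ov\sigma\,U_{k-1}(x).
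\end{equation}
The next lemma is proved in appendix \ref{app:trace}. It is uniform in $m$, so the weights may depend on the data.

\begin{lemma}\label{lem:trace}
Let $r\to\infty$ and $r=o(N)$. For $\tau,\omega\in[0,1]$, build $A_k$ from $\tau M+Z$ and $A_k'$ from $\tau M+\omega Z+\sqrt{1-\omega^2}\tilde Z$, where $\tilde Z$ is an independent copy of $Z$. For fixed $k,l$, the quantities
\begin{align}
&\sup_{m,m'\in[0,1]^N}\Big|\frac1N\Tr A_k(m)A_l'(m')-\delta_{kl}\,\omega^k\,(\ov{mm'})^{k+1}\Big|,\label{tra}\\
&\sup_{m\in[0,1]^N}\Big|\frac1{Nr}\Tr X^\top A_k(m)X-(\tau\theta)^k(\ov{ms})^{k+1}\Big|\label{trb}
\end{align}
tend to $0$ in every $L^p$, $p<\infty$, uniformly in $\tau,\omega$. If $\tau=0$, then for all $\eps,C>0$ and large $N$, (\ref{tra}) exceeds $\eps$ with probability at most $e^{-CN}$, uniformly in $\omega$.
\end{lemma}

\subsection{The algorithm}

Fix integers $L\ge2$ and $n>T\ge1$. Split the indices into $n$ blocks whose sizes differ by at most one. Set
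\[\hat q_0=\rho^2,\qquad \gamma_t=\xi_L'\Big(\frac{n-T+t}{n}\,\hat q_t\Big),\qquad \hat q_{t+1}=f(\gamma_t).\]
For each $t\le T$ and each union $V$ of $n-T+t$ blocks, we compute a vector $m^{t,V}\in[0,1]^N$. It is supported on $V$ and depends only on the entries of $Y$ inside $V$. Initially $m^{0,V}=\rho\mathbf 1_V$. To compute $m^{t+1,V}$ on a block $J\subset V$, we use the estimate made without $J$:
\begin{equation}\label{update}
A=\sum_{k=0}^{L-2}\theta^kA_k(m^{t,V\setminus J}),\qquad B_v=\frac{r}{2\Delta N}\big(y_v^\top Ay_v-\Tr A\big),\qquad m_v^{t+1,V}=\eta_{\gamma_t}(B_v),\quad v\in J.
\end{equation}
Here $y_v$ is the $v$th column of $y$. The output is $m^{T,\{1,\dots,N\}}$. The algorithm uses a bounded number of matrix products. Leaving out a block plays the role of the Onsager term.

\subsection{State Evolution}

We claim that, in probability,
\begin{equation}\label{ind}
\frac1{|V|}\sum_im_i^{t,V}s_i\to\hat q_t,\qquad \frac1{|V|}\sum_i(m_i^{t,V})^2\to\hat q_t .
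\end{equation}
This is clear for $t=0$. Assume it at time $t$, and condition on the rows $X'$ of $X$ and the entries of $Y$ indexed by $V\setminus J$. The pairs $(s_v,B_v)$, $v\in J$, are then i.i.d. Given $s_v$, the restriction of $y_v$ to $V\setminus J$ is centered Gaussian with covariance $\Sigma=I+s_v\mu^2X'X'^\top$. With high probability $\|A\|$ and $\|\Sigma\|$ are bounded, and $\Sigma-I$ has rank at most $r$.

Let $a=\frac{n-T+t}n\hat q_t$. By Lemma \ref{lem:trace}, the conditional mean and variance of $B_v$ satisfy
\begin{align*}
s_v\frac{r}{2\Delta^2N^2}\Tr X^\top AX&\to s_v\frac\kappa2\sum_{k=0}^{L-2}\frac{a^{k+1}}{\Delta^{k+2}}=s_v\gamma_t,\\
2\Big(\frac r{2\Delta N}\Big)^2\Tr(A\Sigma)^2=\frac{r^2}{2\Delta^2N^2}\big(\Tr A^2+O(r)\big)&\to\gamma_t .
\end{align*}
The cumulant of order $p\ge3$ is $2^{p-1}(p-1)!\,(r/2\Delta N)^p\Tr(A\Sigma)^p=O(N^{1-p/2})$. So the conditional law of $(s_v,B_v)$ converges to the scalar channel with parameter $\gamma_t$. The law of large numbers in each block gives (\ref{ind}) at time $t+1$.

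The output therefore has ${\rm MSE}_s\to\rho-\hat q_T$. By Dini's theorem, $f\circ\xi_L'\to f\circ\xi'$ uniformly on $[0,\rho]$. Letting $n$, then $L$, then $T$ tend to infinity gives $\hat q_T\to q_{\rm Alg}$. This proves the first part of Theorem \ref{thm:alg}.

\subsection{From the support to the matrix}\label{sec:pca}

Let $\Pi_\sigma$ be the projector on the top $r$ eigenvectors of $W_\sigma$. The following is a version of the usual outlier overlap formula \cite{BGN} that is uniform in $\sigma$.

\begin{lemma}\label{lem:pca}
Let $\Delta<\rho$, $r\to\infty$ and $r=o(N)$. For each $\eps>0$ there is $\delta>0$ such that, with probability tending to one, every $\sigma\in\{0,1\}^N$ with $\|\sigma-s\|^2\le\delta N$ satisfies $\Tr X^\top\Pi_\sigma X\ge Nr(\rho-\Delta-\eps)$.
\end{lemma}

\begin{proof}
Let $\mathcal J$ be the semi-infinite Jacobi matrix with off-diagonal entries $\sqrt\rho$, first diagonal entry $\beta=\theta\rho$, and other diagonal entries zero. Let $\nu$ be its spectral measure at the first basis vector $e_0$. For the polynomials (\ref{cheb}) with $\ov\sigma=\rho$, induction gives $U_k(\mathcal J)e_0=\sum_{j\le k}\beta^{k-j}\rho^{j/2}e_j$, so $\int U_k\,d\nu=\beta^k$. The vector $((\Delta/\rho)^{j/2})_{j\ge0}$ is an eigenvector. Hence $\nu$ has an atom of mass $1-\Delta/\rho$ at $\lambda_*=\beta+\rho/\beta>2\sqrt\rho$. Fix $\lambda\in(2\sqrt\rho,\lambda_*)$.

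Define a positive measure by $\int\varphi\,d\nu_\sigma=\frac1{Nr}\Tr X^\top D_\sigma\varphi(W_\sigma)X$. By (\ref{cheb}) and (\ref{trb}), its moments converge to those of $\rho\nu$ as $N\to\infty$ and then $\delta\to0$, uniformly in $\sigma$. Since $\nu$ has compact support, the measures converge weakly. So $\nu_\sigma((\lambda,\infty))\ge\rho-\Delta-\eps$ for small $\delta$.

For fixed $\sigma$ we have $\|D_\sigma ZD_\sigma\|/\sqrt N\le2\sqrt{\ov\sigma}+t$, except with probability $2e^{-Nt^2/4}$. For fixed $t$ and small $\delta$, a union bound covers all the $\sigma$ considered. The matrix $M/\sqrt N$ is a matrix of rank at most $r$ minus a nonnegative diagonal matrix. By interlacing, with $t<\lambda-2\sqrt\rho$, each $W_\sigma$ has at most $r$ eigenvalues above $\lambda$. Thus $\Tr X^\top\Pi_\sigma X\ge Nr\,\nu_\sigma((\lambda,\infty))$.
\end{proof}

Given an estimator $\hat s$, round it to $\sigma\in\{0,1\}^N$, so that $\|\sigma-s\|^2\le4\|\hat s-s\|^2$. Output $\hat M=N(\rho-\Delta)\Pi_\sigma$. Expanding $\|XX^\top-\hat M\|_F^2$ gives
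\begin{equation}\label{pca}
{\rm MSE}_X\le\rho^2+(\rho-\Delta)^2-2(\rho-\Delta)\frac{\E\Tr X^\top\Pi_\sigma X}{Nr}+o(1).
\end{equation}
By Lemma \ref{lem:pca} and Markov's inequality, this is at most $\rho^2-(\rho-\Delta)^2+\eps$ once ${\rm MSE}_s$ is small enough. When $\kappa>\kappa_{\rm Alg}(\Delta)$ we have $q_{\rm Alg}=\rho$, and Theorem \ref{thm:alg} follows.

\section{Optimality among low-degree polynomials}\label{sec:ld}

Fix $\gamma>0$ such that $q=f(\gamma)$ satisfies $\xi'(q)<\gamma$. In particular $q<\Delta$. When $\kappa<\kappa_{\rm Alg}(\Delta)$, such $q$ exist arbitrarily close to $q^+$. We may assume $d\ge1$.

A {\it certificate} for a target $\zeta$ is a function $u(s,Z)$ with $\E[\zeta P(y)]=\E[uP(y)]$ for all polynomials $P$ of degree at most $d$. It gives
\[\E(\zeta-P)^2=\E\zeta^2-2\E uP+\E P^2\ge\E\zeta^2-\E u^2 .\]
By symmetry between indices, it suffices to find a certificate for $s_1$ with $\E u^2\le q+o(1)$, and one for $x_1^\top x_2$ with $\E u^2=O(r^2/N)$.

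\subsection{Two exact identities}

The first identity concerns the scalar channel. Put $c_k(s)=\E_z\,\eta_\gamma^{(k)}(\gamma s+\sqrt\gamma z)$. For every polynomial $p$,
\begin{equation}\label{scalar}
\E[s\,p(s)]=\sum_{k\ge0}\frac1{k!}\E[c_k(s)p^{(k)}(s)],\qquad\text{and}\qquad \sum_{k\ge0}\frac{\gamma^k}{k!}\E c_k(s)^2=q .
\end{equation}
The second equality is Parseval's identity for the Hermite expansion in $z$. For the first, let $\tilde p$ be the polynomial with $\E_z\tilde p(\gamma t+\sqrt\gamma z)=p(t)$ for all real $t$. Then $\E[s\,p(s)]=\E[s\,\tilde p(B)]=\E[\eta_\gamma(B)\tilde p(B)]$. Now apply Parseval's identity again, using $\gamma^k\E_z\tilde p^{(k)}(B)=p^{(k)}(s)$.

The second identity integrates out the $g_i$. For $s\in[0,\infty)^N$, let $\E_s$ be the expectation with $x_i\sim\mathcal N(0,s_iI_r)$. Let $\partial$ be the symmetric matrix of commuting operators $\partial_{ij}=\partial/\partial y_{ij}$, with zero diagonal. Taylor's formula reads $P(Z+M)=\exp(\frac\mu2\Tr X^\top\partial X)P(Z)$. Hence
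\[\E_sP(y)=\E\big[\det(I-\mu D_s\partial)^{-r/2}P(Z)\big],\]
where the power series terminates. This is a polynomial in $s$. Increasing $s_v$ by $t$ multiplies the determinant by $1-t\Lambda_v$, where
\begin{equation}\label{Lambda}
\Lambda_v=\big[\mu\partial(I-\mu D_s\partial)^{-1}\big]_{vv}=\sum_{\ell\ge2}\mu^\ell\sum_{j_1,\dots,j_{\ell-1}}\partial_{vj_1}s_{j_1}\partial_{j_1j_2}\cdots s_{j_{\ell-1}}\partial_{j_{\ell-1}v}
\end{equation}
is a sum over closed walks from $v$. Therefore $\partial_{s_v}^k\E_sP=(r/2)_k\,\E_s[\Lambda_v^kP]$, with $(a)_k=a(a+1)\cdots(a+k-1)$. Combining this with (\ref{scalar}), for any $w(s)$ that does not depend on $s_v$,
\begin{equation}\label{move}
\E[w(s)\,s_v\,P]=\sum_{k\ge0}\frac{(r/2)_k}{k!}\E\big[w(s)\,c_k(s_v)\,\Lambda_v^kP\big].
\end{equation}
To start the expansion for $x_1^\top x_2$, we use Gaussian integration by parts in $x_i$:
\begin{equation}\label{ibp}
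\E_s[x_i^\top x_2\,P]=rs_i\delta_{i2}\E_sP+\mu s_i\sum_{j}\E_s[x_j^\top x_2\,\partial_{ij}P].
\end{equation}
Iterating gives $\E[x_1^\top x_2P]=r\sum_{\ell\ge1}\mu^\ell\,\E[((D_s\partial)^\ell D_s)_{12}P]$, a sum over walks from $1$ to $2$.

\subsection{The certificate}

We apply (\ref{move}) once at each vertex that appears, and index the resulting terms by {\it histories}. For the target $s_1$, a history starts with the vertex $1$ and no edges. For $x_1^\top x_2$, it starts with a walk from $1$ to $2$. A vertex that has appeared but has not been processed is {\it active}. While there are active vertices, we process the smallest one, $v$, by choosing $k_v\ge0$ and an ordered list of $k_v$ closed walks from $v$.

Since $s_v^2=s_v$, each term depends on an active $s_v$ only through one factor $s_v$ and through $y$. So (\ref{move}) applies at every step. Terms with more than $d$ edges vanish, and we discard them. We obtain a finite sum
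\[\E[\zeta P]=\sum_h\E[w_h(s)\,\partial^{\alpha(h)}P],\]
where $\alpha(h)$ is the multigraph formed by the walks of the complete history $h$. Put $R=r+d$. As $k_v\le d/2$,
\begin{equation}\label{wh}
|w_h(s)|\le\mu^{|\alpha(h)|}\prod_{v}\frac{(R/2)^{k_v}}{k_v!}|c_{k_v}(s_v)|,
\end{equation}
with one more factor $r$ for the second target. The product runs over the vertices of $h$.

Let $He_\alpha$ be the multivariate Hermite polynomials, with $\E He_\alpha He_\beta=\alpha!\,\delta_{\alpha\beta}$. Integration by parts in $Z$ shows that $u=\sum_hw_h(s)He_{\alpha(h)}(Z)$ is a certificate, and
\begin{equation}\label{norm}
\E u^2=\sum_\alpha\alpha!\ \E\Big(\sum_{h:\alpha(h)=\alpha}w_h\Big)^2 .
\end{equation}

\subsection{Norm of the certificate}

Read the walks of $h$ in order of creation. Regard vertex $1$, and also vertex $2$ for the second target, as seen from the outset. An interior position of a walk is a {\it collision} if its vertex has already been seen. Let $b(h)$ be the number of collisions, and put $g(h)=\prod_v2^{k_v}k_v!$.

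\begin{lemma}\label{lem:count}
For every $\alpha$ and $b$, the sum of $\alpha!/g(h)$ over the histories with $\alpha(h)=\alpha$ and $b(h)=b$ is at most $(2d^2)^b$.
\end{lemma}

\begin{proof}
Make parallel edges distinguishable. Each history then has exactly $\alpha!$ labelled versions. For the second target, close the first walk with a marked auxiliary edge $\{1,2\}$; its orientation is forced.

At each collision, detach the two half-edges that meet there and attach them to a new vertex. In the resulting graph each walk is a simple cycle, possibly of length two, and it meets the earlier walks only at its starting point. So the walks are the blocks of this graph, and each starts at its vertex nearest to $1$. The $b$ detached pairs therefore determine all the walks, their starting points and the numbers $k_v$. Only the orientations of the closed walks and their order at each vertex remain free. Thus a set of $b$ pairs comes from at most $g(h)$ labelled histories, all with the same value of $g$. There are at most $\binom{2d}2^b\le(2d^2)^b$ such sets.
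\end{proof}

Let $K=\sqrt{Nd}$, so that $d^2/K\to0$ and $Kd/N\to0$. Apply the Cauchy--Schwarz inequality in (\ref{norm}) with weights $K^{b(h)}g(h)$. Lemma \ref{lem:count}, (\ref{wh}) and the independence of the $s_v$ give
\begin{equation}\label{sum}
\E u^2\le\frac1{1-2d^2/K}\sum_hK^{b(h)}\mu^{2|\alpha(h)|}\prod_v\frac{(R^2/2)^{k_v}}{k_v!}\E c_{k_v}^2,
\end{equation}
with one more factor $r^2$ for the second target.

Give an incomplete history the same weight as in (\ref{sum}), with the product restricted to processed vertices, times $q$ for each active vertex. An interior position of a new walk is either a new vertex or a collision. The first case has at most $N$ choices and factor $q$. The second has at most $d+1$ choices and factor $K$. Put $\tilde q=q+K(d+1)/N$. Processing one vertex and summing over the outcomes replaces its factor $q$ by at most
\[\sum_{k\ge0}\frac{\tilde\gamma^k}{k!}\E c_k^2,\qquad \tilde\gamma=\frac{R^2}2\sum_{\ell\ge2}\mu^{2\ell}(N\tilde q)^{\ell-1}\longrightarrow\xi'(q)<\gamma .\]
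By (\ref{scalar}) this is at most $q$ for large $N$. So processing never increases the total weight, and the sum in (\ref{sum}) is at most the initial weight. For $s_1$ the initial weight is $q$. For $x_1^\top x_2$ it is at most
\[r^2q^2\sum_{\ell\ge1}\mu^{2\ell}(N\tilde q)^{\ell-1}=\frac{r^2}N\,\frac{q^2}{\Delta-\tilde q}.\]
This proves Theorem \ref{thm:ld}.

\section{Replica Free Energy}\label{sec:it}

The likelihood of $s$ is an integral in dimension of order $N^{3/2}$, and we would need its logarithm up to $o(N)$. Instead of computing it, we build a trial posterior and show that it is within relative entropy $\eps N$ of the true one. Let $\pi$ be the prior of $s$, let $\mathbb P_s$ be the law of $y$ given $s$, and let $\mathbb Q$ be the law of $Z$.

\subsection{Comparison with a Gaussian spin glass}

Fix $L$. For $\sigma\in\{0,1\}^N$, let $F_\sigma(y)$ be the polynomial with mean zero under $\mathbb Q$ and
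\[\partial_{ij}F_\sigma=\frac r{\sqrt N}\sum_{\ell=2}^L\theta^\ell A_{\ell-1}(\sigma)_{ij}.\]
It exists by (\ref{cheb}): it is the trace of a polynomial in $W_\sigma$.

Taking $l=0$ in (\ref{tra}) shows that $\sup_\sigma\frac1N\sum_i|A_k(\sigma)_{ii}|\to0$ for $k\ge1$. So diagonal entries are negligible in the next two computations. First, integrate the gradient along $Z+\tau M$ and use (\ref{trb}) together with $\max_i\|x_i\|^2=O(r)$:
\begin{equation}\label{mean}
\E[F_\sigma|X]=\frac{r^2}2\sum_{\ell=2}^L\theta^{2\ell}(\ov{\sigma s})^\ell\int_0^1\tau^{\ell-1}d\tau+o(N)=N\xi_L(\ov{\sigma s})+o(N).
\end{equation}
Second, with $y'=M+\omega Z+\sqrt{1-\omega^2}\tilde Z$, (\ref{tra}) gives
\begin{equation}\label{Gamma}
\Gamma^\omega_{\sigma\sigma'}:=\nabla F_\sigma(y)\cdot\nabla F_{\sigma'}(y')=\frac{r^2}2\sum_{\ell=2}^L\theta^{2\ell}\omega^{\ell-1}(\ov{\sigma\sigma'})^\ell+o(N),\qquad \int_0^1\Gamma^\omega_{\sigma\sigma'}d\omega=N\xi_L(\ov{\sigma\sigma'})+o(N).
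\end{equation}
In both displays, the supremum of the error over $\sigma,\sigma'$ is $o(N)$ in $L^1$. We also recall the Gaussian covariance identity
\begin{equation}\label{cov}
{\rm Cov}(\varphi(y),F(y)\,|\,X)=\int_0^1\E[\nabla\varphi(y)\cdot\nabla F(y')\,|\,X]\,d\omega .
\end{equation}

Given $X$, let $F^G$ be an independent Gaussian field with mean $N\xi_L(\ov{\sigma s})$ and covariance $N\xi_L(\ov{\sigma\sigma'})$. We claim that for weights $a_*\ge0$ and $a_\sigma>0$ that may depend on $s$,
\begin{equation}\label{comp}
\E\log\Big(a_*+\sum_\sigma a_\sigma e^{F_\sigma}\Big)=\E\log\Big(a_*+\sum_\sigma a_\sigma e^{F^G_\sigma}\Big)+o(N).
\end{equation}
Condition on $X$. By (\ref{mean}), matching the means costs $o(N)$. Interpolate the centered parts with coefficients $\sqrt t$ and $\sqrt{1-t}$. By (\ref{cov}) and Gaussian integration by parts, the derivative in $t$ is
\[\frac12\E\sum_{\sigma,\sigma'}\mathcal H_{\sigma\sigma'}\Big[\int_0^1\Gamma^\omega_{\sigma\sigma'}d\omega-N\xi_L(\ov{\sigma\sigma'})\Big],\]
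where $\mathcal H$ is the Hessian of the log-sum. Since $\sum|\mathcal H_{\sigma\sigma'}|\le2$, (\ref{Gamma}) proves (\ref{comp}).

\subsection{Free energy of the trial posterior}

Put $C=1+2\xi_L(1)$ and
\[H_\sigma=\min(F_\sigma,CN)-\frac N2\xi_L(\ov\sigma),\qquad \mathcal Z=\sum_\sigma\pi(\sigma)e^{H_\sigma}.\]
The trial posterior is $\pi(\sigma)e^{H_\sigma}/\mathcal Z$. Define $\Phi_L$ as in (\ref{SE}), with $\xi_L$ in place of $\xi$.

\begin{lemma}\label{lem:free}
We have $\E H_s=\frac N2\xi_L(\rho)+o(N)$ and $\log\E_{\mathbb Q}\mathcal Z\le o(N)$. For continuous $\chi:[0,1]\to\mathbb R$,
\[\limsup\frac1N\E\log\sum_\sigma\pi(\sigma)e^{H_\sigma+N\chi(\ov{\sigma s})}\le\max_{[0,\rho]}(\Phi_L+\chi),\qquad \lim\frac1N\E\log\mathcal Z=\max_{[0,\rho]}\Phi_L .\]
\end{lemma}

\begin{proof}
By (\ref{comp}) and Jensen's inequality,
\[\E\max_\sigma(F_\sigma-CN)_+\le\E\log\Big(1+\sum_\sigma e^{F_\sigma-CN}\Big)\le\log\big(1+2^Ne^{(\frac32\xi_L(1)-C)N}\big)+o(N)=o(N).\]
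So the truncation can be ignored under the planted law, and (\ref{mean}) gives $\E H_s$.

For the second claim, put $\hat F=\min(F_\sigma,CN)$ and $\phi(t)=\E_{\mathbb Q}e^{t\hat F}$. Under $\mathbb Q$, (\ref{cov}) gives, for $t\in[0,1]$,
\[\phi'(t)\le\E_{\mathbb Q}[F_\sigma e^{t\hat F}]=t\int_0^1\E_{\mathbb Q}\big[\Gamma^\omega_{\sigma\sigma}e^{t\hat F}1_{F_\sigma<CN}\big]d\omega\le tN(\xi_L(\ov\sigma)+\eps)\phi(t)+o(1).\]
The last step uses $e^{t\hat F}\le e^{CN}$, the Cauchy--Schwarz inequality, and the last claim of Lemma \ref{lem:trace}, by which the error in (\ref{Gamma}) exceeds $\eps N$ with probability at most $e^{-3CN}$. Gr\"onwall's lemma gives $\E_{\mathbb Q}e^{H_\sigma}\le2e^{\eps N/2}$, uniformly in $\sigma$.

For the last two claims, (\ref{comp}) lets us replace $H_\sigma$ by $F_\sigma^G-\frac N2\xi_L(\ov\sigma)$. This is the log-likelihood ratio for Gaussian observations of the tensors $s^{\otimes2},\dots,s^{\otimes L}$, and we follow \cite{KXZ,EK}. Fix $q$ and $\gamma=\xi_L'(q)$. Convexity gives
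\begin{equation}\label{convex}
\xi_L(x)-\gamma x\ge\xi_L(q)-\gamma q,\qquad x\in[0,1].
\end{equation}
Below, $\langle\cdot\rangle$ is the Gibbs average over two replicas $\sigma,\sigma'$.

For the lower bound, multiply the signal-to-noise ratio of the tensors by $t$, and observe each $s_i$ through the scalar channel with parameter $(1-t)\gamma$. The free energy per site equals $\psi(\gamma)$ at $t=0$. By integration by parts and the Nishimori identity, its derivative is $\frac12\E\langle\xi_L(\ov{\sigma\sigma'})-\gamma\ov{\sigma\sigma'}\rangle$. By (\ref{convex}) it is at least $\Phi_L(q)$ at $t=1$.

For the upper bound, condition on $s$ and restrict the sum to $\ov{\sigma s}=q$. On this set the mean of $F^G_\sigma$ equals $\gamma\,\sigma\cdot s+N(\xi_L(q)-\gamma q)$. Let $F^0$ be the centered part of $F^G$. Keep the mean, and replace $F^0_\sigma-\frac N2\xi_L(\ov\sigma)$ by
\[\sqrt t\,F^0_\sigma-\frac{tN}2\xi_L(\ov\sigma)+\sqrt{(1-t)\gamma}\,z\cdot\sigma-\frac{(1-t)\gamma N}2\ov\sigma,\qquad z\sim\mathcal N(0,I_N).\]
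The derivative of the free energy is now $-\frac12\E\langle\xi_L(\ov{\sigma\sigma'})-\gamma\ov{\sigma\sigma'}\rangle$. Use (\ref{convex}), and drop the restriction at $t=0$. The restricted free energy is then at most $\Phi_L(q)+O(|\ov s-\rho|)$. There are at most $N+1$ values of $q$, all in $[0,\ov s]$. Each restricted log-partition function is sub-Gaussian with variance proxy $O(N)$, so summing over $q$ costs $o(N)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:it}}

We need one more bound, proved in appendix \ref{app:known}.

\begin{lemma}\label{lem:kl}
If $\Delta>\rho$, then $\E\KL(\mathbb P_s\|\mathbb Q)\le\frac N2\xi(\rho)+o(N)$.
\end{lemma}

Let $\Delta>\rho$, and let $\mathcal K\ge0$ be the expected relative entropy of the true posterior with respect to the trial posterior. By definition,
\[I(s;Y)=\mathcal K+\E H_s-\E\log\mathcal Z .\]
On the other hand $I(s;Y)=\E\KL(\mathbb P_s\|\mathbb Q)-\KL(\mathbb P\|\mathbb Q)$, where $\mathbb P$ is the law of $y$. The Donsker--Varadhan inequality gives $\KL(\mathbb P\|\mathbb Q)\ge\E\log\mathcal Z-\log\E_{\mathbb Q}\mathcal Z$. With Lemmas \ref{lem:free} and \ref{lem:kl}, we obtain
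\[0\le\mathcal K\le\frac N2\big[\xi(\rho)-\xi_L(\rho)\big]+o(N).\]
Letting $N\to\infty$ and then $L\to\infty$ proves the formula for $I(s;Y)$.

Let $s'$ be a sample from the true posterior. Put $\chi(q)=\max_{[0,\rho]}\Phi-\Phi(\min(q,\rho))\ge0$. The Donsker--Varadhan inequality, conditionally on $(s,Y)$, gives
\[N\,\E\chi(\ov{ss'})\le\mathcal K+\E\log\sum_\sigma\pi(\sigma)e^{H_\sigma+N\chi(\ov{\sigma s})}-\E\log\mathcal Z .\]
By Lemma \ref{lem:free}, with $N\to\infty$ and then $L\to\infty$, we get $\E\chi(\ov{ss'})\to0$. So the overlap concentrates on the set of maximizers of $\Phi$. Since ${\rm MMSE}_s=\rho-\E\,\ov{ss'}$, the claim for $\Delta>\rho$ follows.

Let $h(\rho)$ be the binary entropy. From $\psi(\gamma)=\gamma\rho/2-I(s;B)$ we get $\Phi(\rho)\ge\xi(\rho)/2-h(\rho)$, which diverges as $\Delta\downarrow\rho$. Meanwhile $\Phi$ stays bounded on $[0,\rho-\eps]$. So all the maximizers tend to $\rho$. As ${\rm MMSE}_s$ is nondecreasing in $\Delta$, it tends to zero for $\Delta\le\rho$.

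The upper bound on ${\rm MMSE}_X$ now follows from (\ref{pca}) if $\Delta<\rho$, and from $\hat M=0$ otherwise. Appendix \ref{app:known} shows that it cannot be improved even if $s$ is revealed. \qed

\section{Phase diagram}\label{sec:phase}

\subsection{The end of the hard phase}

The function $\kappa_{\rm Alg}$ vanishes for $\Delta\le\rho^2$ and is positive for $\Delta>\rho^2$. Its value at $\Delta=\rho$ is
\begin{equation}\label{kstar}
\kappa_*(\rho)=\max_{\gamma>0}\ 2\rho\gamma\,\frac{\rho-f(\gamma)}{f(\gamma)}<2 .
\end{equation}
The maximum is attained because the scalar error $\rho-f(\gamma)$ decays exponentially. This error is strictly smaller than $\rho/(1+\gamma\rho)$, the error of the best multiple of $B$, which gives the inequality.

The ratio $\kappa_{\rm Alg}(\Delta)/\Delta$ is a supremum of increasing affine functions and is finite on $(0,\rho]$. So $\kappa_{\rm Alg}$ is a continuous increasing bijection from $[\rho^2,\rho]$ to $[0,\kappa_*]$. Let $\Delta_{\rm Alg}(\kappa)$ be its inverse, extended by $\rho$ for $\kappa\ge\kappa_*$. For $\kappa>0$, the three theorems give the following phases for the estimation of $XX^\top$.
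\begin{itemize}
\item {\bf Easy phase}, $\Delta<\Delta_{\rm Alg}(\kappa)$. The Bayes-optimal error is reached in polynomial time, to any fixed precision.
\item {\bf Hard phase}, $\Delta_{\rm Alg}(\kappa)<\Delta<\rho$. The Bayes-optimal error is $\rho^2-(\rho-\Delta)^2$, but polynomials of degree $o(N^{1/3})$ do not improve on $\rho^2$. This phase is empty exactly when $\kappa\ge\kappa_*(\rho)$.
\item {\bf Impossible phase}, $\Delta\ge\rho$. No estimator improves on $\rho^2$.
\end{itemize}
For $\kappa<\kappa_*$ the error thus jumps from trivial to Bayes-optimal at $\Delta_{\rm Alg}$. Theorem \ref{thm:ld} with $\kappa=0$ shows that low-degree polynomials fail for all $\Delta>\rho^2$ at every rank $r=o(\sqrt N)$.

For $\Delta>\rho$ the support can still be partly recovered. Since $\Phi'(q)=\frac12\xi''(q)[f(\xi'(q))-q]$, every maximizer of $\Phi$ is a fixed point of (\ref{SE}). When the fixed point is unique, our algorithm approaches ${\rm MMSE}_s$. This is not always the case. If $0<\kappa<\kappa_*$, then $q^+$ stays away from $\rho$ as $\Delta\downarrow\rho$, while the limiting ${\rm MMSE}_s$ tends to zero. So support recovery has a hard phase that extends into the region where the matrix cannot be estimated at all.

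\subsection{Small $\kappa$ and small $\rho$ expansions}

Inserting $f(\gamma)=\rho^2+\rho^2(1-\rho)^2\gamma+o(\gamma)$ in (\ref{kalg}) gives $\kappa_{\rm Alg}(\rho^2+\eps)\sim\eps^2/[2\rho^2(1-\rho)^2]$. Hence
\begin{equation}
\Delta_{\rm Alg}(\kappa)=\rho^2+\rho(1-\rho)\sqrt{2\kappa}+o(\sqrt\kappa),\qquad\kappa\to0 .
\end{equation}

As $\rho\to0$, the ratio $f(\gamma)/\rho^2=\E[(\rho+(1-\rho)e^{-\gamma/2-\sqrt\gamma z})^{-1}]$ tends to $e^\gamma$ locally uniformly. So the function maximized in (\ref{kstar}) tends to $2\gamma e^{-\gamma}$. To control large $\gamma$, note that the same ratio is at least $\frac12(\rho+e^{-\gamma/2})^{-1}$, and that $\gamma(\rho-f(\gamma))\le2h(\rho)$ by the I-MMSE relation \cite{GSV}. The function is therefore at most $8h(\rho)+4\gamma e^{-\gamma/2}$, and
\begin{equation}
\lim_{\rho\to0}\kappa_*(\rho)=2/e .
\end{equation}
The factor $1/e$ has the same origin as in the hidden clique problem \cite{DMclique}. Although the ratio $\Delta_{\rm IT}/\Delta_c=1/\rho$ diverges, the rank needed to close the gap remains about $\sqrt{2N/e}$.

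\subsection{A limit to channel universality}

At fixed rank, the state evolution of \cite{LKZ} depends on the output channel only through its Fisher information at $w=0$, where $w_{ij}=x_i^\top x_j/\sqrt N$. For $\kappa>0$ this number no longer determines the algorithmic threshold. Supplement $Y_{ij}$ with $Y_{ij}'=cw_{ij}^2+Z_{ij}'$, where $Z'$ is independent standard noise. The Fisher information is still $1/\Delta$. But $N^{-1/2}\sum_jY_{ij}'$ converges in law to $c\rho\sqrt\kappa\,s_i+z$, jointly with $s_i$. For large $c$, thresholding these sums and applying (\ref{pca}) estimates $XX^\top$ nontrivially at any given $\Delta<\rho$. This includes the hard phase of the Gaussian channel.

\section{Discussion and perspective}

At rank $\sqrt N$, the $r$ columns of $X$ together carry an extensive amount of information about their common support, even when the matrix itself cannot be estimated. A better estimate of the support makes long cycles more informative, and these improve the estimate in turn. The pole of $\xi'$ at $q=\Delta$ is the point where this feedback runs away.

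Several questions remain. We have not treated matrix estimation on the line $\kappa=\kappa_{\rm Alg}(\Delta)$. The degree $N^{1/3}$ comes from our count of collisions and may not be optimal. For a general channel, we expect the $\ell=2$ term of $\xi$ to be set by the variance of the second-order score $R_{ij}$ of \cite{LKZ}, and the other terms by the Fisher information; we have not proved this. Finally, it would be interesting to know whether the block model with $\sqrt N$ communities has a similar effective description.

\appendix

\section{Uniform trace estimates}\label{app:trace}

We prove Lemma \ref{lem:trace}. We use Gaussian isoperimetry in the following form. If a function $\phi$ of standard Gaussian variables is $\lambda$-Lipschitz on a set $\mathcal E$, and $\Pr(\mathcal E,|\phi|\le\eps)\ge1/2$, then
\begin{equation}\label{iso}
\Pr(\mathcal E,|\phi|>2\eps)\le e^{-\eps^2/2\lambda^2}.
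\end{equation}
Let $W_0$ and $W_0'$ be the two noise matrices divided by $\sqrt N$. Both (\ref{tra}) and (\ref{trb}) are bounded by polynomials in $\|W_0\|$, $\|W_0'\|$ and $\|X\|/\sqrt N$, whose moments are bounded. So it suffices to prove convergence in probability.

\paragraph*{\bf Proof for (\ref{tra}).} Take first $\tau=0$. Consider a word of fixed length in $W_0$, $W_0'$ and diagonal matrices with entries in $[-1,1]$. By the genus expansion of Wick's formula, the mean of its normalized trace is within $O(1/N)$ of a sum over noncrossing pairings of the random letters. In that sum, each pair joining $W_0$ to $W_0'$ contributes $\omega$, and each face contributes the normalized trace of the product of its diagonal matrices.

Let $\phi$ be the normalized trace minus this sum. Its variance is $O(N^{-2})$ by the Poincar\'e inequality. It is $O(1/N)$-Lipschitz on $\mathcal E=\{\|Z\|,\|\tilde Z\|\le C'\sqrt N\}$. So (\ref{iso}) gives a bound $e^{-c\eps^2N^2}$. As $\phi$ is multilinear in the diagonal matrices, the supremum of $|\phi|$ is attained at sign matrices, and a union bound over these $2^{O(N)}$ choices is affordable. Finally $\Pr(\mathcal E^c)\le e^{-2CN}$ if $C'$ is large enough.

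Now use the description of $A_k$ given after (\ref{A}). By inclusion--exclusion, the subtracted terms cancel exactly the noncrossing pairings that join two consecutive letters of the same factor, $A_k$ or $A_l'$. A noncrossing pairing that joins any two letters of one factor also joins two consecutive ones. So only the nested pairing between the two factors survives, and it exists only if $k=l$. It has $k$ pairs and $k+1$ faces, each containing $D_m$ and $D_{m'}$ once. Its value is $\omega^k(\ov{mm'})^{k+1}$.

For $\tau>0$ we have
\begin{equation}\label{dec}
M/\sqrt N=\theta XX^\top/N-\theta\,{\rm diag}(\|x_i\|^2)/N .
\end{equation}
The first term has bounded norm and rank $o(N)$. The second has norm $o(1)$. Neither changes the limit of a normalized trace.

\paragraph*{\bf Proof for (\ref{trb}).} Write $X=D_sG$, where $G$ has rows $g_i$. Condition on $s$ and on $W_0$ with $\|W_0\|\le3$. For a word $E$ in $W_0$ and diagonal matrices as above, put
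\[\phi(G)=r^{-1/2}\big\|G^\top EG/N-(\Tr E/N)I_r\big\|_F .\]
Then $\E\phi^2=O(r/N)$, and $\phi$ is $O((Nr)^{-1/2})$-Lipschitz on $\{\|G\|\le2\sqrt N\}$. So (\ref{iso}) gives a bound $e^{-c\eps^2Nr}$. The function $\phi$ is convex in each diagonal matrix and $r\to\infty$, so a union bound over sign matrices again gives uniformity.

Let $A_k^0$ be built from $W_0$. By the above, and by (\ref{tra}) with $l=0$ and $m'=s$,
\begin{equation}\label{isotropic}
\sup_m\big\|X^\top A_k^0(m)X/N-\delta_{k0}\,\ov{ms}\,I_r\big\|_F=o(\sqrt r).
\end{equation}
The diagonal term of (\ref{dec}) changes $A_k$ by $o(1)$ in operator norm, so we drop it. Expanding each unpaired letter $W$ as $W_0+\tau\theta XX^\top/N$ gives
\[\frac{X^\top A_kX}N=\sum_{j=0}^k(\tau\theta)^j\sum_{k_0+\dots+k_j=k-j}\ \prod_{i=0}^j\frac{X^\top A^0_{k_i}X}N .\]
All the factors have bounded operator norm. By (\ref{isotropic}), only $j=k$ contributes to $\frac1r\Tr$ in the limit, and it gives $(\tau\theta)^k(\ov{ms})^{k+1}$. \qed

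\section{The model with known support}\label{app:known}

\paragraph*{\bf Proof of Lemma \ref{lem:kl}.} Fix $s$ and restrict to its support. Say that the support has size $n$ and contains $1$ and $2$. Put $t=\mu^2n=\ov s/\Delta$.

Identity (\ref{ibp}) also holds for smooth compactly supported $P$. Apply it repeatedly, starting from $i=1$. Stop as soon as the walk reaches $2$ or returns to a vertex it has visited. Integrating by parts in $Z$, we get $\E_s[x_1^\top x_2P]=\E_s[uP]$ with the finite sum
\[u=\sum_{\text{stopped walks}}\mu^{\ell}\,x_{\rm end}^\top x_2\ He_\alpha(Z).\]
Here $\ell$ is the length of the walk and $\alpha$ is its multigraph. Thus $\E_s[x_1^\top x_2|y]=\E_s[u|y]$, and its second moment is at most $\E_su^2$.

At most $n^{\ell-1}$ walks of length $\ell$ end at $2$. They give distinct simple paths, and $\E\|x_2\|^4=r^2+2r$. At most $\ell n^{\ell-1}$ walks end by a return. They avoid $2$, and $\E(x_{\rm end}^\top x_2)^2=r$. Each of their multigraphs arises either from two walks with $\alpha!=1$, or from one walk with $\alpha!=2$. Hence
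\[\E_su^2\le\frac1n\sum_{\ell\ge1}t^\ell\,(r^2+2r+2\ell r).\]
The I-MMSE relation \cite{GSV} states that $\frac{d}{d\mu^2}\KL(\mathbb P_s\|\mathbb Q)=\frac12\sum_{i<j}\E_s\big(\E_s[x_i^\top x_j|y]\big)^2$. Integrating, for $t$ bounded away from $1$ from below,
\[\KL(\mathbb P_s\|\mathbb Q)\le\frac{r^2}4\big[-\log(1-t)-t\big]+O(r)=\frac N2\xi(\ov s)+o(N).\]
The event $\ov s>\rho+\eps$ is exponentially unlikely, and on it we use $\KL\le\frac12\sum_{i<j}\E_sM_{ij}^2=O(Nr)$. \qed

\paragraph*{\bf The matrix error.} We use an area argument, as in \cite{DM}. Put $\lambda=1/\Delta$. Let $e_N(\lambda)$ be the value of ${\rm MMSE}_X$ when $s$ is revealed, and let $e(\lambda)=\rho^2-(\rho-1/\lambda)_+^2$. By section \ref{sec:pca}, $\limsup e_N\le e$ pointwise. For $\lambda>1/\rho$, the I-MMSE relation and direct integration give
\[\int_0^\lambda e_N=\frac4{Nr}I(X;Y|s),\qquad\int_0^\lambda e=2\rho\log(\rho\lambda)+\frac1\lambda .\]

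Write $\Pi_s=\Omega\Omega^\top$, where $\Omega\in\mathbb R^{N\times r}$ has orthonormal columns and is a function of $(s,Y)$. Fix an $\eps\sqrt{Nr}$-net of the Frobenius ball of radius $2\sqrt{Nr}$ in $\mathbb R^{r\times r}$, of cardinality $e^{O(r^2)}$. Let $\Theta$ be its point nearest to $\Omega^\top X$. Lemma \ref{lem:pca} gives $\E\|X-\Omega\Theta\|_F^2\le Nr(\Delta+\eps^2+o(1))$. The Gaussian rate-distortion bound, applied to the nonzero entries of $X$, gives
\[I(X;Y|s)+O(r^2)\ge I(X;\Omega\Theta|s)\ge\frac{\rho Nr}2\log\frac\rho{\Delta+\eps^2+o(1)} .\]
Since $r=o(N)$ and $\eps$ is arbitrary, $\limsup\int_0^\lambda(e-e_N)\le1/\lambda$. Together with $\limsup e_N\le e$ and boundedness, this gives $\limsup\int_0^\lambda|e-e_N|\le1/\lambda$ for every large $\lambda$. So $e_N\to e$ in $L^1$ on every bounded interval. The $e_N$ are monotone and $e$ is continuous, so the convergence is pointwise. \qed

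\end{document}
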